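\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Gen{{\mathcal L}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\title{One exponential factor corrects the mean-field tail of MDS completion times in large systems of exponential servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far into the tail can a mean-field prediction of completion times be trusted? Consider $k$ first-come-first-served servers with independent unit exponential service times and Poisson arrivals at load $\lambda<1$. Each batch of $n$ jobs is MDS-coded into $n+m$ jobs, $m\ge1$, which go to random servers. The batch leaves when $n$ of them are finished. Duffy and Shneer computed the tail $Q(t)$ of the stationary completion time by treating the queues as independent, and this is known to be correct for fixed $t$ as $k\to\infty$.

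For fixed $n,m,\lambda$ and large $k$, we prove that the true tail is $e^{\varepsilon_kt}Q(t)$ up to a relative error that is uniform over all $t\ge0$, where $\varepsilon_k$ is explicit and of order $k^{-m}$. The error is $O(1/k)$ if $m\ge2$, and $O(k^{-\beta})$ for every $\beta<1$ if $m=1$. Hence $Q(t)$ is correct in ratio exactly when $t=o(k^m)$. We also find the exact decay rate of the tail for every $k\ge n+m$. It shows that, on any $k\ge n+d$ servers, $n+d$ coded jobs give at least the decay rate of $nd$ replicas.
\end{abstract}

\section{Introduction}

A dispatcher that cannot observe queues can still avoid the long ones by sending out redundant work and withdrawing what is not needed. Under {\bf replication-$d$}, each job is copied to $d$ random servers and is done when one copy is done \cite{Gardner}. Under {\bf MDS} (Maximum Distance Separable) coding, a batch of $n$ jobs becomes $n+m$ coded jobs, any $n$ of which determine the result.

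Duffy and Shneer \cite{DS} compared the two strategies for exponential servers, assuming that the queues become independent as their number $k$ grows. They expressed the tail $Q(t)$ of the MDS completion time through a differential equation and showed that $Q(t)=O(e^{-(m+1)t})$. The tail under replication has order $e^{-dt}$, so $n+d$ coded jobs do better than $nd$ replicas.

Shneer and Stolyar \cite{SS} later proved the asymptotic independence, and Stolyar \cite{Stolyar} extended it to service times with increasing hazard rate. These are weak convergence theorems: they fix $t$ and let $k\to\infty$. The comparison of tails in an actual system concerns the opposite order of limits. An absolute error bound of order $1/k$, as is known for other mean-field models \cite{Gast}, would not close this gap, because $Q(t)$ falls below $1/k$ when $t$ is still of order $\log k$.

For finite $k$, the case $n=1$ has a product form \cite{Gardner}. For general $n$ there are bounds on the mean delay when every batch uses all the servers \cite{JLS}, and tail asymptotics for heavy-tailed jobs \cite{RBB}. For light tails, Lelarge \cite{Lelarge} characterises the decay rate of the largest workload in monotone-separable networks through a limiting logarithmic moment generating function. We know of no earlier approximation of the MDS tail that is uniform in both $t$ and $k$.

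A heuristic argument suggests what the mean-field limit misses. Suppose that $m+1$ servers have a much larger backlog than the others. A new batch adds to that backlog only if it selects all $m+1$ of them. With $\lambda$ denoting the load, this happens at rate
\begin{equation}\label{eq:eps}
\varepsilon_k=\frac{\lambda k}{n}\binom{n+m}{m+1}\Big/\binom{k}{m+1}
=\lambda\prod_{l=1}^m\frac{n+l}{k-l}.
\end{equation}
The group clears such batches at rate $m+1$. It therefore resembles an M/M/1 queue whose delay has decay rate $m+1-\varepsilon_k$ rather than $m+1$.

Our main theorem shows that this is the only correction needed in a large system of exponential servers at fixed $n$, $m$ and $\lambda<1$. The ratio of the true tail to $e^{\varepsilon_kt}Q(t)$ tends to $1$ uniformly on $[0,\infty)$, at rate $1/k$ when $m\ge2$ and almost that rate when $m=1$. A second theorem shows that, at any fixed $k$, only one other bottleneck can set the decay rate, namely all $k$ servers together.

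Section \ref{sec:model} describes the model. Section \ref{sec:main} states the results, compares MDS with replication, and gives the proofs. No independence between queues is assumed anywhere.

\section{The model in detail}\label{sec:model}

Fix $n\ge1$, $m\ge1$ and $\lambda\in(0,1)$, and write
\[
D=n+m,\qquad q=m+1,\qquad \Lambda=\lambda k/n .
\]
There are $k\ge D$ first-come-first-served servers. Batches arrive as a Poisson process of rate $\Lambda$. Each sends one coded job to every server in a uniformly random set $A$ of size $D$. Service requirements are independent unit exponentials. When $n$ jobs of a batch have finished, the rest are removed at once, even if they are in service.

The workload of a server is the time it would need to empty if arrivals stopped. Suppose that a batch finds workloads $w=(w_1,\dots,w_k)$, and let $E_1,\dots,E_k$ be independent unit exponentials. The completion time $C$ of the batch is the $n$th smallest of $w_i+E_i$, $i\in A$. The new workloads are
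\begin{equation}\label{eq:update}
w_i'=\max\{w_i,\min(w_i+E_i,C)\}\quad(i\in A),\qquad w_i'=w_i\quad(i\notin A).
\end{equation}
The workload process regenerates at the empty state and is positive recurrent \cite[Section 5.2]{SS}. Let $W$ have its stationary law, which is exchangeable and is the law seen by arrivals. Put $T_i=W_i+E_i$, and let $C^{n,m}$ be the stationary completion time. The generator is
\[
\Gen F(w)=-\sum_{i}\one\{w_i>0\}\,\partial_iF(w)+\Lambda\,\E[F(w')-F(w)].
\]
We use the standard comparison theorem \cite{GZ}: if $F,f_1,f_2\ge0$ and $\Gen F\le-f_1+f_2$, then $\E f_1(W)\le\E f_2(W)$. We also need three basic properties of the model.

\emph{Ties.} The $q$ largest workloads are equal (cf.\ \cite{RBB}). This holds in the empty state and persists between arrivals. If an arrival raises the maximum, then the new maximum is $C$, and it is attained by the $q$ servers of $A$ with $w_i+E_i\ge C$.

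\emph{Association.} Any two nondecreasing square-integrable functions of $W$ have nonnegative covariance. Indeed, the map \eqref{eq:update} is nondecreasing in $w$ and satisfies $w'\ge w$. So, starting from the empty state, an extra arrival can only raise later workloads. By the Harris--FKG inequality \cite[Theorem 20.4]{LP}, increasing functionals of a Poisson process are nonnegatively correlated, and association passes to weak limits. For earlier uses of association in fork-join and coded systems, see \cite{SBB,Wang}.

\emph{Work conservation.} Jobs of a batch finish at a rate equal to the number of servers working on it. Hence the amounts of work spent on the batch between successive completions are independent unit exponentials. This is the observation behind the water-filling representation in \cite{SS}.

\section{MDS vs replication-$d$ with finitely many servers}\label{sec:main}

The mean-field prediction of \cite{DS} can be written as follows. Let
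\begin{equation}\label{eq:mf}
a(v)=\frac\lambda n\,\E(\Bin(D,v)-m)^+,\qquad v'(t)=-v(t)+a(v(t)),\quad v(0)=1,
\end{equation}
and set
\[
Q(t)=\P(\Bin(D,v(t))>m).
\]
Expanding the two binomial expressions in powers of $v$ gives the formulae in that paper. Let $\theta_*$ be the unique root in $(0,1)$ of
\[
\lambda\left((1-\theta)^{-n}-1\right)=n\theta .
\]
It does not depend on $k$ or $m$. Note also from \eqref{eq:eps} that $0<\varepsilon_k\le\lambda D/n<q$.

\begin{theorem}\label{thm:uniform}
Let $\beta=1$ if $m\ge2$, and let $\beta\in(0,1)$ be arbitrary if $m=1$. There is a constant $K=K(n,m,\lambda,\beta)$ such that
\begin{equation}\label{eq:main}
\sup_{t\ge0}\left|\frac{\P(C^{n,m}>t)}{e^{\varepsilon_kt}\,Q(t)}-1\right|\le\frac K{k^\beta}
\end{equation}
for every $k\ge n+m$ with $k\theta_*>m+1-\varepsilon_k$. In particular, for any sequence $t_k\ge0$, the ratio $\P(C^{n,m}>t_k)/Q(t_k)$ tends to $1$ as $k\to\infty$ if and only if $t_k=o(k^m)$.
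\end{theorem}

\begin{theorem}\label{thm:rate}
For every $k\ge n+m$,
\[
\lim_{t\to\infty}-\frac1t\log\P(C^{n,m}>t)=\gamma_k:=\min\{m+1-\varepsilon_k,\ k\theta_*\}.
\]
If $k\theta_*>m+1-\varepsilon_k$, then $e^{\gamma_kt}\,\P(C^{n,m}>t)$ converges to a finite positive limit.
\end{theorem}

Since $\gamma_k<m+1$, the bound $O(e^{-(m+1)t})$ holds in the mean-field limit but in no finite system. Theorem \ref{thm:rate} also explains the condition on $k$ in Theorem \ref{thm:uniform}: if $k\theta_*<m+1-\varepsilon_k$, the supremum in \eqref{eq:main} is infinite. When $k\theta_*\le m+1-\varepsilon_k$ we determine only the decay rate.

Now let $R^{n,d}$ be the stationary batch completion time for the same servers and arrivals when each of the $n$ jobs is instead copied to its own independent random set of $d$ servers.

\begin{corollary}\label{cor:compare}
Let $m\ge d\ge1$. For every $k\ge n+m$,
\[
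\limsup_{t\to\infty}\frac1t\log\frac{\P(C^{n,m}>t)}{\P(R^{n,d}>t)}\le0,
\]
and the inequality is strict if $k\theta_*>d$. Moreover, there is a constant $K=K(n,m,\lambda)$ such that, for every $k$ covered by Theorem \ref{thm:uniform} and all $t\ge0$,
\[
\P(C^{n,m}>t)\le Ke^{-(m+1-d-\varepsilon_k)t}\,\P(R^{n,d}>t).
\]
\end{corollary}

Thus, in large systems, MDS is ahead of replication beyond a time that does not depend on $k$.

As an example, take $n=m=d=3$ and $\lambda=1/2$. Then $\theta_*\approx0.280$ and $\varepsilon_k=60/((k-1)(k-2)(k-3))$. The decay rate is $k\theta_*$ for $6\le k\le14$, and Theorem \ref{thm:uniform} applies for all $k\ge15$. Six coded jobs give at least the decay rate of nine replicas for all $k\ge6$, and a strictly larger one for all $k\ge11$.

\medskip
\noindent{\bf Joint tails.} We turn to the proofs. The letter $K$ and the symbol $O(\cdot)$ denote constants that may depend on $n,m,\lambda$ and on fixed auxiliary parameters, but not on $k$ or $t$. We write $w_S=\sum_{i\in S}w_i$ and
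\[
G_r(t)=\P(T_1>t,\dots,T_r>t),\qquad\tau=\log k .
\]
For a function $F$ and a set $B$ of servers, let $F_B(w)=\E F(w+\sum_{i\in B}E_i\mathbf e_i)$, where the $\mathbf e_i$ are the unit vectors. The first lemma says that a coded batch spreads its work more evenly than $n$ uncoded jobs would. It is an analogue of the majorisation results of Shah, Bouillard and Baccelli \cite{SBB} for chunks of equal size.

\begin{lemma}\label{lem:compare}
Let $F>0$ be symmetric, convex and continuously differentiable, with $0\le\partial_iF\le cF$ for some $c<1$. Then $\E[F(w')\mid A]\le F_B(w)$ for every $B\subset A$ with $|B|=n$.
\end{lemma}

\begin{proof}
Symmetry and convexity give $\partial_iF(x)\le\partial_bF(x)$ whenever $x_i\le x_b$. They also show that adding a given amount to the smaller of two coordinates raises $F$ by no more than adding it to the larger. So we may order $A$ by increasing workload and assume that $B$ consists of its first $n$ members.

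Follow the batch for times $0\le s\le C$ after its arrival. Let $w_i(s)$ be $w_i$ plus the service that the batch has received from server $i$. Thus $w_i(s)=s$ while $i$ is working on it. If $l$ completions are still needed, let $B(s)$ consist of the first $l$ unfinished servers of $A$. The process $F_{B(s)}(w(s))$ starts at $F_B(w)$ and ends at $F(w')$. Integration by parts gives
\[
\partial_bF_{B(s)}=F_{B(s)}-F_{B(s)\setminus\{b\}},\qquad b\in B(s).
\]
A working server $i\in B(s)$ leaves $B(s)$ at rate $1$, so its contribution to the drift of the process is zero. If $i\notin B(s)$ is working, then so is every member of $B(s)$, and a completion at $i$ removes the last member $b$ of $B(s)$. The contribution of $i$ is then $\partial_iF_{B(s)}-\partial_bF_{B(s)}$. This is nonpositive, because the two coordinates are evaluated at $s$ and $s+E_b$. The process is therefore a nonnegative local supermartingale, and Fatou's lemma finishes the proof.
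\end{proof}

\begin{lemma}\label{lem:tails}
Let $\eta=\theta_*/2$.
\begin{enumerate}
\item[(a)] There is $K_0\ge1$ such that $G_r(t)\le(K_0e^{-\eta t})^r$ for all $k\ge D$, $1\le r\le k$ and $t\ge0$.
\item[(b)] For fixed $r$ and $\delta>0$, we have $G_r(t)\le Ke^{-(r-\delta)t}$ for all large $k$ and all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta\in(0,1)$ let $\mu_r(\theta)=\E e^{\theta(W_1+\dots+W_r)}$, with $\mu_0=1$. Then $G_r(t)\le(1-\theta)^{-r}\mu_r(\theta)e^{-r\theta t}$. Put
\[
F(w)=\sum_{|S|=r}e^{\theta w_S},\qquad F^-(w)=\sum_{|S|=r}\sum_{i\in S}e^{\theta w_{S\setminus\{i\}}}.
\]
The service part of $\Gen F$ is at most $-\theta rF+\theta F^-$.

(a) Take $\theta=\eta$ and average Lemma \ref{lem:compare} over all $n$-subsets $B$ of $A$. Then $B$ is a uniform $n$-set of servers, so $\E|S\cap B|=rn/k$. By convexity,
\[
(1-\eta)^{-|S\cap B|}-1\le\frac{|S\cap B|}n\left((1-\eta)^{-n}-1\right).
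\]
Hence the arrival part of $\Gen F$ is at most $\rho\eta rF$, where $\rho=\lambda((1-\eta)^{-n}-1)/(n\eta)<1$. The comparison theorem gives $(1-\rho)\mu_r(\eta)\le\mu_{r-1}(\eta)$, which proves (a).

(b) We show by induction on $r$ that, for every $\theta\in(0,1)$, $\mu_r(\theta)$ stays bounded as $k\to\infty$. Let $c=\theta(1-\theta)^n/(2D^2)$ and $\ell=\lceil ck\rceil$, and let $L$ be the $\ell$th largest workload. By (a),
\[
\P(L>t)\le\binom k\ell G_\ell(t)\le(eK_0e^{-\eta t}/c)^\ell .
\]
So each fixed exponential moment of $L$ stays bounded as $k\to\infty$.

Now let $B$ consist of the $n$ least loaded servers of $A$. By Lemma \ref{lem:compare} and $\Lambda\le k$, the arrival part of $\Gen F$ is at most
\[
k(1-\theta)^{-n}\sum_{|S|=r}\sum_{i\in S}\P(i\in B)\,e^{\theta w_S}.
\]
Since $m\ge1$, the event $i\in B$ requires $A$ to contain $i$ and another server with workload at least $w_i$. If $w_i>L$, there are at most $c(k-1)$ such servers, and so $\P(i\in B)\le cD^2/k$. If $w_i\le L$, we use $\P(i\in B)\le D/k$. Altogether,
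\[
\Gen F\le-\tfrac12\theta rF+Ke^{\theta L}F^- .
\]
Thus $\mu_r(\theta)\le K\,\E e^{\theta(L+W_1+\dots+W_{r-1})}$. H\"older's inequality and the induction hypothesis at some $\theta'\in(\theta,1)$ complete the step.
\end{proof}

\noindent{\bf Counting servers above a level.} For $t\ge0$ define
\[
X_t=\sum_{i=1}^k\one\{T_i>t\},\qquad Y_t=\sum_{i=1}^k\one\{W_i>t\},\qquad Z_t=\sum_{i=1}^k(W_i-t)^+=\int_t^\infty Y_s\,ds .
\]
Let $x_t=\E[X_t\mid W]/k$. Since $\P(T_i>t\mid W)=e^{\min(W_i,t)-t}$, we have
\begin{equation}\label{eq:u}
u_t:=e^tx_t=1+\frac1k\int_0^te^sY_s\,ds .
\end{equation}
For fixed $r$ and $\delta$ and large $k$, Lemma \ref{lem:tails}(b) gives
\begin{equation}\label{eq:moments}
\E x_t^r\le k^{-r}\E X_t^r\le K\sum_{j=1}^rk^{j-r}G_j(t)\le Ke^{-(1-\delta)t}\max(e^{-t},k^{-1})^{r-1}.
\end{equation}
Lemma \ref{lem:tails}(a) gives $\E2^{kx_t}\le\E2^{X_t}=1+\sum_{r\ge1}\binom krG_r(t)\le\exp(K_0ke^{-\eta t})$. As $\eta<1/2$, it follows that
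\begin{equation}\label{eq:bulk}
\P(x_t>3K_0e^{-\eta t})\le e^{-\sqrt k},\qquad t\le\tau .
\end{equation}

At time $t$ after its arrival, a batch still needs $N_t=(|\{i\in A:T_i>t\}|-m)^+$ completions. The amount $\xi_t$ that it adds to $Z_t$ is the work it receives after that time. Given $W$ and $N_t$, this is a sum of $N_t$ independent unit exponentials, by work conservation. All moments of $W$ are finite by Lemma \ref{lem:tails}(a). So stationarity gives, for every polynomial $f$,
\begin{equation}\label{eq:balance}
\E[Y_tf'(Z_t)]=\Lambda\,\E[f(Z_t+\xi_t)-f(Z_t)].
\end{equation}
In particular $\E Y_t=\E\nu_t$, where $\nu_t=\Lambda\,\E[N_t\mid W]$.

Expand the functions $j\mapsto(j-m)^+$ and $j\mapsto\one\{j>m\}$ on $\{0,\dots,D\}$ in the basis $\binom jr$. Both expansions start with the term $\binom jq$. Hence there are coefficients $a_r,b_r$, independent of $k$, such that
\begin{equation}\label{eq:expand}
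\begin{aligned}
a(v)&=\sum_{r=q}^Da_rv^r,&\qquad \E Y_t&=k\sum_{r=q}^Da_rG_r(t),\\
Q(t)&=\sum_{r=q}^Db_rv(t)^r,&\qquad \P(C^{n,m}>t)&=\sum_{r=q}^Db_rG_r(t),
\end{aligned}
\end{equation}
with $b_q=\binom Dq$ and $ka_q=\varepsilon_k\binom kq$. In the same way $\nu_t=k\sum_ra_rU_r$, where $U_r$ is the average of $\prod_{i\in S}\P(T_i>t\mid W)$ over all $r$-sets $S$. Maclaurin's inequality gives $U_r\le x_t^r$. Comparing sampling with and without replacement gives $x_t^r-U_r\le Kx_t/k$. Therefore
\begin{equation}\label{eq:nu}
G_r(t)\le\E x_t^r,\qquad\nu_t\le Kkx_t^q,\qquad|\nu_t-ka(x_t)|\le Kx_t .
\end{equation}

Finally, let $h_r(t)=e^{rt}G_r(t)=\E\exp(\sum_{i\le r}\min(W_i,t))$. This function is locally Lipschitz. Almost everywhere,
\begin{equation}\label{eq:hprime}
h_r'(t)=re^{rt}\,\P(W_1>t,T_2>t,\dots,T_r>t)=\frac{e^{rt}}{\binom kr}\,\E\left[Y_t\binom{X_t-1}{r-1}\right].
\end{equation}
Take $r=q$. Because of the ties, $Y_t>0$ implies $X_t\ge Y_t\ge q$. So $Y_t\binom{X_t-1}m$ differs from $Y_t$ only when $X_t>q$, and then by at most $q\binom{X_t}q\le q(q+1)\binom{X_t}{q+1}$. Together with \eqref{eq:expand}, this yields for every $k>q$ the estimate that produces the correction factor:
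\begin{equation}\label{eq:key}
|h_q'(t)-\varepsilon_kh_q(t)|\le Kk\,e^{qt}G_{q+1}(t).
\end{equation}

This estimate is useful once $t$ is a sufficiently large multiple of $\tau$. For small $t$ we use concentration of $u_t$ instead. We write $\widehat V=V-\E V$ for a random variable $V$.

\begin{lemma}\label{lem:conc}
For each fixed even $p\ge2$ and all large $k$, we have $\sup_{t\le\tau}\E\,\widehat u_t^{\,p}\le Kk^{-\beta}$.
\end{lemma}

\begin{proof}
\emph{Bounded levels.} Let $c(t)=\Cov(Y_t,Z_t)$. Taking $f(z)=z^2$ in \eqref{eq:balance} gives $c(t)\le\Cov(\nu_t,Z_t)+Kk$. The variable
\[
\Lambda Dx_t-\nu_t=\Lambda\,\E\bigl[\min(|\{i\in A:T_i>t\}|,m)\bigm|W\bigr]
\]
is nondecreasing in $W$, and so is $Z_s-Z_t$ for $s\le t$. By association and \eqref{eq:u},
\[
\Cov(\nu_t,Z_t)\le\Lambda D\Cov(x_t,Z_t)\le D\int_0^t\Cov(Y_s,Z_t)\,ds\le D\int_0^tc(s)\,ds .
\]
Gronwall's inequality gives $c(t)\le Kke^{Dt}$. Association and \eqref{eq:u} also give $\Var u_t\le2k^{-2}e^{2t}\int_0^tc(s)\,ds$. Since $1\le u_t\le e^t$, for each fixed $t_0$ we obtain
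\begin{equation}\label{eq:start}
\sup_{t\le t_0}\E\,\widehat u_t^{\,p}\le K(t_0)/k .
\end{equation}

\emph{Levels up to $\tau$.} Let $\sigma=\sup_{t\le\tau}\|\widehat u_t\|_p$, which is finite. Let $z(t)=\|\widehat Z_t\|_p$, which tends to $0$ as $t\to\infty$. Apply \eqref{eq:balance} to the polynomial $(\,\cdot-\E Z_t)^p$, and use $\E Y_t=\E\nu_t$ and $\E[\xi_t^j\mid W,N_t]\le KN_t$ for $1\le j\le p$. This gives
\begin{align*}
-\frac d{dt}z(t)^p=p\,\E[\widehat Y_t\widehat Z_t^{p-1}]
&\le p\,\E[\widehat\nu_t\widehat Z_t^{p-1}]+K\,\E[\nu_t(\widehat Z_t^{p-2}+1)]\\
&\le p\|\widehat\nu_t\|_p\,z(t)^{p-1}+K\|\nu_t\|_p\,(z(t)^{p-2}+1).
\end{align*}
Put $I_1=\int_t^\infty\|\widehat\nu_s\|_p\,ds$, $I_2=\int_t^\infty\|\nu_s\|_p\,ds$ and $\bar z=\sup_{s\ge t}z(s)$. Integration gives $\bar z^p\le pI_1\bar z^{p-1}+KI_2(\bar z^{p-2}+1)$, and hence
\begin{equation}\label{eq:z}
z(t)\le K\bigl(I_1+I_2^{1/2}+I_2^{1/p}\bigr).
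\end{equation}

Let $t\le\tau$, and let $\delta>0$ be small. By \eqref{eq:nu} and \eqref{eq:moments},
\[
\|\nu_s\|_p\le Kk\,e^{-(1-\delta)s/p}\max(e^{-s},k^{-1})^{q-1/p},\qquad\text{so}\qquad I_2\le Kke^{-(q-\delta)t}.
\]
By the same bound, the range $s>\tau$ contributes at most $Kke^{-(q-\delta)\tau}\le Ke^{-(1-\delta)t}$ to $I_1$.

For $s\le\tau$, the function $x\mapsto a(\min(x,3K_0e^{-\eta s}))$ has Lipschitz constant at most $Ke^{-\eta s}$ on $[0,1]$, because $|a'(x)|\le Kx$. By \eqref{eq:bulk}, its value at $x_s$ equals $a(x_s)$ outside an event of probability at most $e^{-\sqrt k}$. Since $\|\widehat x_s\|_p\le\sigma e^{-s}$, the bounds \eqref{eq:nu} and \eqref{eq:moments} give
\[
\|\widehat\nu_s\|_p\le Kk\sigma e^{-(1+\eta)s}+Kke^{-\sqrt k/p}+K\|x_s\|_p\le Kk\sigma e^{-(1+\eta)s}+Ke^{-(1-\delta)s}.
\]
Substituting into \eqref{eq:z}, we find that for $t\le\tau$
\begin{equation}\label{eq:zbound}
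\frac{e^tz(t)}k\le K\sigma e^{-\eta t}+K\left[k^{-1}e^{\delta t}+k^{-1/2}e^{(1-q/2+\delta)t}+k^{-1+1/p}e^{(1-q/p+\delta)t}\right].
\end{equation}

Consider the supremum and the integral over $[0,\tau]$ of each term in the bracket. For the first term both are $O(k^{-1+\delta})$. For the second they are $O(k^{-1/2})$ if $m\ge2$ and $O(k^{-1/2+\delta})$ if $m=1$. The third term equals the second if $p=2$. If $p\ge4$, it gives $O(\tau\max(k^{-1+1/p},k^{-m/p+\delta}))$. Since $m>\beta$, all of these are $O(k^{-\beta/p})$ once $\delta$ is small enough.

For $t_0\le t\le\tau$, integration by parts in \eqref{eq:u} gives
\[
u_t=u_{t_0}+\frac1k\Bigl(e^{t_0}Z_{t_0}-e^tZ_t+\int_{t_0}^te^sZ_s\,ds\Bigr).
\]
With \eqref{eq:start} and \eqref{eq:zbound}, this implies $\sigma\le K_1e^{-\eta t_0}\sigma+K(t_0)k^{-\beta/p}$, where $K_1$ does not depend on $t_0$. Choosing $t_0$ with $K_1e^{-\eta t_0}\le1/2$ proves the lemma.
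\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:uniform}.} Since $0\le a(v)\le\lambda v$ on $[0,1]$, we have $e^{-t}\le v(t)\le e^{-(1-\lambda)t}$. The function $g(t)=e^tv(t)$ satisfies $g'/g=a(v)/v\le Kv$. Hence
\begin{equation}\label{eq:g}
1\le g\le K,\qquad0\le g'(t)\le Ke^{-t},\qquad e^{-qt}\le Q(t)\le Ke^{-qt}.
\end{equation}
For each single $k$ allowed in the theorem, the supremum in \eqref{eq:main} is finite by \eqref{eq:g} and Theorem \ref{thm:rate}, which is proved independently below. We may therefore assume that $k$ is large. We treat three ranges of $t$.

\emph{The range $t\le\tau$.} By \eqref{eq:hprime}, \eqref{eq:expand} and Lemma \ref{lem:tails}(b),
\[
h_1'(t)=e^t\sum_{r=q}^Da_rG_r(t)\le Ke^{-t/2},
\]
so $h_1=\E u_t$ is bounded. For $r\le D$ we have
\[
h_1(t)^r\le h_r(t)\le\E u_t^r\le h_1(t)^r+Kk^{-\beta}.
\]
The first inequality is association and the second is \eqref{eq:nu}. For the third, expand $(h_1+\widehat u_t)^r$ and use Lemma \ref{lem:conc}, bounding each odd power above the first by the sum of the neighbouring even powers. It follows that
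\[
h_1'=e^ta(e^{-t}h_1)+O(k^{-\beta}e^{-t}),\qquad\text{whereas}\qquad g'=e^ta(e^{-t}g).
\]
Both functions start at $1$. On a fixed bounded interval, $x\mapsto e^ta(e^{-t}x)$ has Lipschitz constant at most $Ke^{-t}$. Gronwall's inequality therefore gives $|h_1-g|\le Kk^{-\beta}$, and so
\begin{equation}\label{eq:near}
|h_r(t)-g(t)^r|\le Kk^{-\beta},\qquad r\le D,\quad t\le\tau .
\end{equation}

\emph{The range $\tau\le t\le4\tau$.} Fix a small $\delta>0$. By \eqref{eq:moments} with a large exponent and Markov's inequality, $\P(X_\tau>k^\delta)$ decays faster than any power of $k$. Also $Y_t\le X_t\le X_\tau$ and $\E Y_t\le KkG_q(t)\le Kk^{1+4\delta}e^{-qt}$. For $q\le r\le D$, equation \eqref{eq:hprime} gives
\[
0\le h_r'(t)\le Ke^{rt}k^{-r}\left(k^{(r-1)\delta}\,\E Y_t+k^r\,\P(X_\tau>k^\delta)\right)\le Kk^{1-r+(r+3)\delta}e^{(r-q)t}.
\]
Here $1-r\le-m<-\beta$. So, for small enough $\delta$, we get $0\le h_r(t)-h_r(\tau)\le Kk^{-\beta}e^{(r-q)t}$. Combining this with \eqref{eq:g} and \eqref{eq:near},
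\begin{equation}\label{eq:middle}
|G_r(t)-v(t)^r|\le Kk^{-\beta}e^{-qt},\qquad q\le r\le D,\quad0\le t\le4\tau .
\end{equation}
Since $\varepsilon_k\tau=O(k^{-\beta})$, the required bound on $[0,4\tau]$ follows from \eqref{eq:expand} and \eqref{eq:g}.

\emph{The range $t\ge4\tau$.} Lemma \ref{lem:tails}(b) gives $e^{qt}G_{q+1}(t)\le Ke^{-t/2}$. By \eqref{eq:key}, the derivative of $e^{-\varepsilon_kt}h_q(t)$ is $O(ke^{-t/2})$, so this function varies by $O(1/k)$ on $[4\tau,\infty)$. By \eqref{eq:middle} and \eqref{eq:g},
\[
e^{-\varepsilon_kt}h_q(t)=g(t)^q+O(k^{-\beta}).
\]
For $r>q$, both $G_r(t)$ and $v(t)^r$ are $O(k^{-2}e^{-qt})$ in this range. Thus \eqref{eq:expand} gives
\[
e^{-\varepsilon_kt}\,\P(C^{n,m}>t)=Q(t)+O(k^{-\beta}e^{-qt}),
\]
which proves \eqref{eq:main}. The last assertion follows because $k^m\varepsilon_k\to\lambda D!/n!>0$. \qed

\medskip
\noindent{\bf The competing bottlenecks.} From now on $k$ is fixed, and constants may depend on it. Let $J_j=|A\cap\{1,\dots,j\}|$. A batch needs at least $(J_j-m)^+$ completions from servers $1,\dots,j$. For $q\le j\le k$ and $0<y<j$, define
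\[
z_j=\frac j{j-y},\qquad H_j(y)=\Lambda\left(\E z_j^{(J_j-m)^+}-1\right)-y .
\]
At the two extremes,
\[
H_q(y)=y\left(\frac{\varepsilon_k}{q-y}-1\right),\qquad H_k(y)=\Lambda\left((1-y/k)^{-n}-1\right)-y .
\]
These change sign from negative to positive at $y_q=q-\varepsilon_k$ and $y_k=k\theta_*$, respectively. The next lemma shows that groups of intermediate size never determine the decay rate.

\begin{lemma}\label{lem:ends}
If $0<y\le m$, then $H_j(y)$ is nondecreasing in $j\in\{q,\dots,k\}$. If $m\le y<q$, then the points $(\log z_j,H_j(y))$ lie on the graph of a convex function. In both cases, for each $j>q$ there is $c\in[0,1)$ with $H_j(y)\le cH_q(y)+(1-c)H_k(y)$.
\end{lemma}

\begin{proof}
Fix $j$ with $q\le j<k$, and condition on $J_{j+1}=l$. Let $\psi_i$ be the conditional mean of $z_i^{(J_i-m)^+}$. It is enough to prove the two properties for $\psi_i$ at consecutive indices $i\le j+1$. If $l\le m$, every $\psi_i$ equals $1$. If $l>m$, then
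\[
\psi_{j+1}=z_{j+1}^{l-m},\qquad\psi_j=z_j^{l-m}P_1(l),\qquad P_1(l)=1-\frac{ly}{j(j+1)}.
\]
Note that $P_1(j)=1/z_{j+1}$ and $P_1(j+1)=1/z_j$.

\emph{Monotonicity.} Let $y\le m$. Since $z_j/z_{j+1}=1+y/((j+1)(j-y))$,
\[
\log\frac{\psi_j}{\psi_{j+1}}\le\frac y{j+1}\left(\frac{l-m}{j-y}-\frac lj\right).
\]
For $l\le j$ this is nonpositive, because $ly\le mj$. The ratio $\psi_j/\psi_{j+1}$ has the same value at $l=j+1$ as at $l=j$.

\emph{Convexity.} Let $m\le y<q$ and $j>q$. Put $s_i=\log z_i$ for $i=j-1,j,j+1$, so that $i=y+y/(e^{s_i}-1)$. If $l=q$, then $\psi_i-1=(z_i-1)\binom iq/\binom{j+1}q$. This is a constant multiple of
\[
e^{s_i}\prod_{b=1}^m\left(y-b+\frac y{e^{s_i}-1}\right).
\]
As $y\ge m$, each factor is log-convex in $s_i$, so the product is convex.

If $l>q$, then $\psi_{j-1}=z_{j-1}^{l-m}P_2(l)$. Here $P_2(l)$ is the mean of $z_{j-1}^{-|S\cap\{j,j+1\}|}$ for a uniform $l$-subset $S$ of $\{1,\dots,j+1\}$. It is a quadratic polynomial in $l$, with
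\[
P_2(0)=1,\qquad P_2(j)=\frac1{z_{j-1}z_{j+1}},\qquad P_2(j+1)=\frac1{z_{j-1}^2}.
\]
We show that even $\log\psi_i$ is convex in $s_i$ at our three points. This amounts to
\[
\Delta(l):=P_2(l)-P_1(l)^\kappa\ge0,\qquad\text{where }\kappa=\frac{s_{j-1}-s_{j+1}}{s_j-s_{j+1}}.
\]
At $l=j+1$ we have $\log\psi_i=(i-m)s_i=ys_i/(1-e^{-s_i})-ms_i$, which is convex in $s_i$. So $\Delta(j+1)\ge0$. The values of $P_1$ and $P_2$ listed above give
\[
\Delta(j)=\frac{z_{j-1}}{z_{j+1}}\,\Delta(j+1)\ge\Delta(j+1)\ge0 .
\]
Since $s_i$ is decreasing and convex in $i$, we have $\kappa\ge2$. Hence $\Delta'''\ge0$ on the real interval $[0,j+1]$. As $\Delta(0)=0$, the function $\Delta(l)/l=\int_0^1\Delta'(xl)\,dx$ is convex. Its value at $j$ is nonnegative and at least its value at $j+1$. It is therefore nonnegative on $(0,j]$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:rate}.} Write $M=\max_iW_i$.

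\emph{Lower bound.} Let $j\in\{q,k\}$. The total workload of servers $1,\dots,j$ drains at rate at most $j$. On these servers a batch completes jobs at rate $1$ per unit of work received, and it must complete at least $(J_j-m)^+$ there. So $W_1+\dots+W_j$ stochastically dominates the stationary workload of an M/G/1 queue with arrival rate $\Lambda$ and speed $j$, whose jobs are sums of $(J_j-m)^+$ unit exponentials. The equation $H_j(y_j)=0$ says that the Cram\'er--Lundberg exponent of this queue is $y_j/j$. By the Cram\'er--Lundberg theorem, for some $c>0$,
\[
\P(M>t)\ge\P(W_1+\dots+W_j>jt)\ge ce^{-y_jt}.
\]
At least $q$ servers have workload $M$. A batch selects $q$ of them with probability at least $1/\binom kq$, and then it takes time at least $M$. Hence $\P(C^{n,m}>t)\ge c'e^{-\gamma_kt}$ for some $c'>0$.

\emph{A drift inequality.} Let $r\in\{q,q+1\}$ with $r\le k$, let $0<y<q$ and $\zeta>0$, and put
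\[
F(w)=\Bigl(\sum_{|S|=r}e^{\zeta w_S}\Bigr)^{y/(r\zeta)}.
\]
Let $\mathcal S$ be a random $r$-set with probabilities proportional to $e^{\zeta w_S}$, and let $p_i=\P(i\in\mathcal S)/r$. Then $\sum_ip_i=1$, $p_i\le1/r$ and $\partial_iF=yp_iF$. The function $F$ is symmetric and log-convex, so Lemma \ref{lem:compare} applies. For a nonnegative vector $\xi$ with sum $|\xi|$, Hoeffding's lemma gives
\[
\frac{F(w+\xi)}{F(w)}=\left(\E e^{\zeta\xi_{\mathcal S}}\right)^{y/(r\zeta)}\le\min\left\{e^{y\,p\cdot\xi+\zeta|\xi|^2},\ e^{y|\xi|/r}\right\}.
\]
This exceeds $e^{y\,p\cdot\xi}$ by at most $e^{y|\xi|/r}\min(1,e^{\zeta|\xi|^2}-1)$. Since $y<r$, dominated convergence gives
\begin{equation}\label{eq:product}
\frac{F_B(w)}{F(w)}\le\prod_{i\in B}\frac1{1-yp_i}+o(1)\qquad\text{as }\zeta\to0,
\end{equation}
uniformly in $w$ and in $n$-sets $B$.

Label the servers so that $w_1=\dots=w_q\ge w_{q+1}\ge\dots\ge w_k$. The $p_i$ satisfy the same equalities and inequalities. Thus $p$ is a convex combination of the uniform distributions on $\{1,\dots,j\}$, $q\le j\le k$. The weights are $c_j=j(p_j-p_{j+1})$, where $p_{k+1}=0$, and in particular $c_q\le q/r$.

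Let $B$ consist of the $n$ largest labels in $A$, so that $|B\cap\{1,\dots,j\}|=(J_j-m)^+$. The product in \eqref{eq:product} is convex in $p$, so it is at most $\sum_jc_jz_j^{(J_j-m)^+}$. Also, $\sum_{i:w_i=0}p_i$ is at most the probability that $\mathcal S$ contains an idle server, which is at most $\binom kre^{-\zeta w_r}$. Therefore
\[
\frac{\Gen F(w)}{F(w)}\le\sum_{j=q}^kc_jH_j(y)+o(1)+y\binom kre^{-\zeta w_r}.
\]
Suppose that
\begin{equation}\label{eq:negative}
\sum_jc_jH_j(y)<0\quad\text{for all probability vectors $(c_j)$ with }c_q\le q/r .
\end{equation}
Choosing first $\zeta$ small and then a level $b$ large, we get $\Gen F\le-cF+KF\one\{w_r\le b\}$ for some $c>0$. If the last term has finite stationary mean, then $\E F(W)<\infty$. Since $F(w)\ge e^{yw_S/r}$ for every $r$-set $S$, Markov's inequality then gives $G_r(t)=O(e^{-yt})$.

\emph{Upper bound.} Take $r=q$ and $y<\gamma_k$. By Lemma \ref{lem:ends}, every $H_j(y)$ is negative, so \eqref{eq:negative} holds. Because of the ties, $F$ is bounded on $\{w_q\le b\}$. Hence $\E e^{yM}<\infty$ and
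\[
\P(C^{n,m}>t)\le\binom DqG_q(t)=O(e^{-yt}).
\]
This identifies the decay rate.

\emph{Exact asymptotics.} Suppose that $\gamma_k=y_q<y_k$, which forces $k>q$, and take $r=q+1$. We have $H_q(\gamma_k)=0$, and Lemma \ref{lem:ends} gives $H_j(\gamma_k)<0$ for all $j>q$. So \eqref{eq:negative} holds at $y=\gamma_k$. By continuity it also holds at some $y\in(\gamma_k,q)$ with $yq/(q+1)<\gamma_k$. On $\{w_{q+1}\le b\}$ we have $F\le Ke^{yqw_1/(q+1)}$, which has finite stationary mean by the previous step. Thus $G_{q+1}(t)=O(e^{-yt})$.

By \eqref{eq:key}, the function $e^{\gamma_kt}G_q(t)=e^{-\varepsilon_kt}h_q(t)$ now has an integrable derivative, so it converges. By \eqref{eq:expand}, so does $e^{\gamma_kt}\,\P(C^{n,m}>t)$. The lower bound shows that the limit is positive. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor:compare}.} With probability $e^{-dt}$, all $d$ copies of the first job in a batch have requirements above $t$. So $\P(R^{n,d}>t)\ge e^{-dt}$. The second assertion follows from this, \eqref{eq:main} and \eqref{eq:g}.

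Under replication, the total work brought by a batch is again a sum of $n$ unit exponentials, and the $d$ largest workloads are equal. The lower bound argument above, with $j=k$, therefore gives $\P(R^{n,d}>t)\ge ce^{-k\theta_*t}$ for some $c>0$. So the replication tail is at least a constant times $e^{-yt}$, where $y=\min(d,k\theta_*)\le m$. By Lemma \ref{lem:ends}, $H_q(y)\le H_k(y)\le0$, and hence $\gamma_k\ge y$. If $k\theta_*>d$, then $H_k(y)<0$ and $\gamma_k>y$. Theorem \ref{thm:rate} now gives the first assertion. \qed

\begin{thebibliography}{99}

\bibitem{DS} K.~R. Duffy and S.~Shneer. MDS coding is better than replication for job completion times. arXiv:1907.11052, 2019.

\bibitem{Gardner} K.~Gardner, M.~Harchol-Balter, A.~Scheller-Wolf, M.~Velednitsky and S.~Zbarsky. Redundancy-d: the power of d choices for redundancy. \emph{Operations Research}, 65(4):1078--1094, 2017.

\bibitem{Gast} N.~Gast. Expected values estimated via mean-field approximation are $1/N$-accurate. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 1(1), 2017.

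\bibitem{GZ} P.~W. Glynn and A.~Zeevi. Bounding stationary expectations of Markov processes. In \emph{Markov Processes and Related Topics}, IMS Collections 4, 2008.

\bibitem{JLS} G.~Joshi, Y.~Liu and E.~Soljanin. Coding for fast content download. arXiv:1210.3012, 2012.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Lelarge} M.~Lelarge. Tail asymptotics for monotone-separable networks. \emph{Journal of Applied Probability}, 44, 2007. arXiv:math/0510117.

\bibitem{RBB} Y.~Raaijmakers, S.~Borst and O.~Boxma. Fork-join and redundancy systems with heavy-tailed job sizes. arXiv:2105.13738, 2021.

\bibitem{SBB} V.~Shah, A.~Bouillard and F.~Baccelli. Delay comparison of delivery and coding policies in data clusters. arXiv:1706.02384, 2017.

\bibitem{SS} S.~Shneer and A.~L. Stolyar. Large-scale parallel server system with multi-component jobs. \emph{Queueing Systems}, 98, 2021. arXiv:2006.11256.

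\bibitem{Stolyar} A.~L. Stolyar. Parallel server systems with cancel-on-completion redundancy. \emph{Stochastic Systems}, 12, 2022. arXiv:2105.14143.

\bibitem{Wang} W.~Wang, M.~Harchol-Balter, H.~Jiang, A.~Scheller-Wolf and R.~Srikant. Delay asymptotics and bounds for multitask parallel jobs. \emph{Queueing Systems}, 91, 2019. arXiv:1710.00296.

\end{thebibliography}

\end{document}
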